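# Limits of cheap reward canonicalization under stationary coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances between reward functions, such as EPIC and STARC, first *canonicalize* each reward to remove potential shaping. The regret bound of Jenner, Skalse and Gleave is proportional to the factor $K$ by which this step can increase the norm of a reward. They asked whether the low cost of EPIC can be combined with the quality of a minimal canonicalization, which has $K=1$. We study this question for stationary coverage distributions on $N$ states, with horizon $H=1/(1-\gamma)\ge2$. Call a canonicalization *cheap* if its value at a random transition can be approximated with $o(N)$ simulator calls. For every coverage-weighted $L^p$ norm, we show that the best worst-case $K$ of a cheap canonicalization is $\Theta(H^{\max\{1/2,\,1-1/p\}})$. For $L^2$ it is exactly $(1-\gamma^2)^{-1/2}$. One nonlinear rule attains the optimal order for all $p$, at a cost independent of $N$: shape with the *interquartile mean* of the return. This rule is also within $O(\sqrt{\log H})$ of the best cheap rule for every symmetric norm. Nonlinearity is necessary. For $L^1$, every linear rule has worst-case $K\ge2H$, whatever its cost, while ours has $K\le5\sqrt H$.

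## 1 Introduction

A learned reward function can be evaluated by measuring its distance to a reference reward. Such a distance should ignore potential shaping [11], which never changes the ordering of policies. EPIC [6], DARD [15] and STARC [13] therefore preprocess both rewards, and then compare the results on sampled transitions.

Jenner, Skalse and Gleave [7] give a general framework for this procedure. It allows many norms and any canonicalization function, linear or not. Their regret bound is best for a *minimal* canonicalization, which never increases the norm. However, computing one requires solving an optimization problem over all states. Shaping with a value function needs only rollouts, but their bound for it loses a factor $2/(1-\gamma)$. They leave open whether one can have both advantages.

We determine how close to minimal a cheap canonicalization can be, in the worst case over stationary coverage distributions. Our answer is exact for $L^2$, tight up to absolute constants for every $L^p$, and tight up to $O(\sqrt{\log H})$ for every symmetric norm. In particular, no cheap rule is minimal for $L^2$. The upper bounds for general norms come from a new canonicalization, which discards the best and worst quarter of the rollouts before averaging. For $L^1$, its dependence on the horizon is quadratically better than that of any linear rule.

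**Related work** The closest results are in [7, Proposition 5], for $L^2$. They are the factor $2/(1-\gamma)$ above, a factor $4$ for EPIC under product distributions [6], and a factor $1$ for divergence-free canonicalization [8]. STARC [13] adds lower bounds on regret and requires canonicalizations to be linear. Its experiments with value-based canonicalization favor $L^1$ over $L^2$. None of these works bounds the cost of canonicalization from below.

Our proofs borrow several ideas. Bounded martingales have variation $O(\sqrt h)$ over $h$ steps [10], and we use stopping-time arguments in the style of [4]. Replacing means by quantiles to gain control near $L^1$ is familiar from harmonic analysis [14, 9]. Projections onto cycle spaces, the undiscounted analogue of linear canonicalizations, are studied in [5]. The difficulty of finding predecessors by forward queries is a theme of digraph testing [3, 12]. Return distributions [2] and interquartile means [1] are used in reinforcement learning for other purposes.

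## 2 Background

**Environments** Fix $\gamma\in[1/2,1)$, and write $H=1/(1-\gamma)$ and $h=\lfloor H\rfloor$. Then $h\ge2$, $H\le 3h/2$ and $\gamma^h\ge1/4$.

An *environment* consists of finite sets $\mathcal S$ and $\mathcal A$, dynamics $\tau$, a policy $\pi$ and a state distribution $\mu$. Its coverage distribution is
$$\mathcal D(s,a,s')=\mu(s)\,\pi(a|s)\,\tau(s'|s,a).$$
We always assume that $\mathcal D$ is *stationary*, meaning that $s'$ also has law $\mu$. EPIC's product distributions are stationary. The proof of [7, Proposition 5(3)] also relies on this property, to bound the norm of the transition operator by one.

**Canonicalization** For $\Phi:\mathcal S\to\mathbb R$, let $\operatorname{grad}\Phi(s,a,s')=\gamma\Phi(s')-\Phi(s)$. A *canonicalization function* for potential shaping is a map $c$ on rewards such that $c(R)-R$ is a gradient and $c(R+\operatorname{grad}\Phi)=c(R)$ for all $R,\Phi$. A *rule* chooses such a function for each environment. For example, *value shaping* is $c_{\rm val}(R)=R+\operatorname{grad}v^\pi$.

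Our lower bounds use deterministic environments, where $S'$-redistribution does not change a reward on the support of $\mathcal D$. They therefore also apply to rules that remove $S'$-redistribution, as STARC does.

**Norms** We consider the following class of normalization functions.

**Definition 1.** A *symmetric norm* $n$ is a norm on the bounded random variables of each probability space, such that $n(X)\le n(Y)$ whenever
$$\mathbb E(|X|-\lambda)_+\le\mathbb E(|Y|-\lambda)_+\qquad\text{for all }\lambda\ge0.$$
Here $X$ and $Y$ may be defined on different spaces. For a reward, $n(R)$ means $n(R(e))$ with $e\sim\mathcal D$. We write $K_n(c)$ for the least $K$ such that $n(c(R))\le K\,n(R)$ for all environments and rewards.

Examples include $L^p$ for $1\le p\le\infty$, Orlicz norms, and the conditional value at risk of $|X|$. Symmetric norms are monotone under stochastic domination of $|X|$. By Jensen's inequality, they do not increase under conditional expectation.

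The constant $K_n(c)$ matters because of [7, Theorem 1]. Let $d(R_1,R_2)$ be the distance, in some norm, between the normalized rewards $c(R_i)/n(c(R_i))$. Let $J_i$ denote expected return under $R_i$. That theorem states that $J_2(\pi_2)\ge J_2(\pi_1)$ implies
$$J_1(\pi_1)-J_1(\pi_2)\le C\cdot K_n(c)\cdot n(R_1)\cdot d(R_1,R_2),$$
where $C$ does not depend on $c$. It does not require $c$ to be linear.

**Cost** In large environments, reward distances are estimated by approximating $c(R)$ at sampled transitions. We measure the cost of one such approximation.

**Definition 2.** An *evaluator* is given $\mathcal S,\mathcal A,\mu,\pi$, the full table of $R$, and a transition $e\sim\mathcal D$. It may adaptively call a simulator, which returns a sample from $\tau(s,a)$ for any chosen $(s,a)$. Let $Q_c(N,\varepsilon)$ be the least number of calls that suffices to output $\hat c$ with
$$\Pr\big(|\hat c-c(R)(e)|>\varepsilon\|R\|_\infty\big)\le\varepsilon$$
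for all rewards and all environments with at most $N$ states. The rule $c$ is *cheap* if $Q_c(N,\varepsilon)=o(N)$ for every $\varepsilon\in(0,1)$.

## 3 Limitations of linear canonicalization functions

Suppose a reward is obtained only after a long sequence of lucky coin flips. At each step, the value function either roughly doubles or drops to zero. Each of these changes has about the same $L^1$ norm as the reward itself, for about $H$ steps. Value shaping thus inflates the norm by a factor of order $H$. In the worst case, no other linear rule does better, even with unlimited computation.

**Theorem 1.** *Every linear rule $c$ has $K_{L^1}(c)\ge2H$. Value shaping has $K_n(c_{\rm val})\le2H$ for every symmetric norm $n$.*

So the constant $2/(1-\gamma)$ from [7] is exactly optimal for linear rules in $L^1$. The proof is in Appendix A.

## 4 Interquartile shaping

Shaping by $\Psi$ changes the return of *every* trajectory from $s$ by $-\Psi(s)$. It therefore translates the whole return distribution, and any statistic that commutes with translation gives a canonicalization. We choose one that ignores an outcome until it has become likely.

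**Definition 3.** The *interquartile mean* of a random variable with quantile function $F^{-1}$ is $2\int_{1/4}^{3/4}F^{-1}(v)\,dv$. Let $\Phi_R(s)$ be the interquartile mean of the discounted return of $R$ when $\pi$ is run from $s$. *Interquartile shaping* is the rule
$$c_{\rm IQ}(R)=R+\operatorname{grad}\Phi_R.$$

**Proposition 1.** *The rule $c_{\rm IQ}$ canonicalizes potential shaping and commutes with positive scaling. Its cost is $O(H^3\varepsilon^{-2}\log^2(H/\varepsilon))$, independently of $N$.*

Our bounds are expressed through two constants that depend only on the norm and the horizon.

**Definition 4.** Let $f=(f_0,\dots,f_{h-1})$ range over nonzero bounded random vectors, and write $|f|_2$ for the Euclidean length. Let $T$ be uniform on $\{0,\dots,h-1\}$ and let the $a_t$ be uniform signs, all independent of each other and of $f$. Set
$$\kappa(n)=\sup_f\frac{h\cdot n(f_T)}{n(|f|_2)},\qquad \kappa^\pm(n)=\sup_f\frac{h\cdot n(f_T)}{n\big(\sum_t a_tf_t\big)}.$$

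**Theorem 2.** *For every symmetric norm, $K_n(c_{\rm IQ})\le864\,\kappa(n)$. Moreover, $K_{L^1}(c_{\rm IQ})\le5\sqrt H$.*

For $\gamma=0.99$, this gives a factor of at most $50$ in $L^1$, against $200$ for the best linear rule. The proofs are in Appendix B.

## 5 Lower Bound

We next give a bound that applies to all rules, including nonlinear and discontinuous ones.

**Theorem 3.** *Let $n$ be a symmetric norm and let $c$ be a rule with $K_n(c)<\kappa^\pm(n)/32$. Then there is an $\varepsilon>0$ such that $Q_c(N,\varepsilon)=\Omega(N)$. The same conclusion holds if $K_{L^2}(c)<(1-\gamma^2)^{-1/2}$.*

Here $\varepsilon$ and the implied constant depend on $\gamma$, $n$ and $K_n(c)$, and our proof makes them at least exponentially small in $H$. The hard environments are deterministic and have two actions.

In these environments, each state records the actions that led to it. A potential can then postpone rewards, let positive and negative ones cancel, and pay out the remainder slowly. This gives an equivalent reward of small norm. But the record is scrambled, and reading it requires finding a predecessor of the state. A cheap rule must therefore leave each reward where it was earned. Appendix C gives the proof.

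## 6 How to pick a cheap canonicalization function

Let $K_n^*$ be the infimum of $K_n(c)$ over cheap rules. Comparing $\kappa$ with $\kappa^\pm$, as we do in Appendix D, gives the following.

**Corollary 1.** *With absolute implied constants:*

1. *For $1\le p\le\infty$, both $K^*_{L^p}$ and $K_{L^p}(c_{\rm IQ})$ are $\Theta(H^{\max\{1/2,\,1-1/p\}})$.*
2. *For every symmetric norm, $K_n(c_{\rm IQ})\le O(\sqrt{\log H})\cdot K_n^*$.*
3. *$K^*_{L^2}=K_{L^2}(c_{\rm val})=(1-\gamma^2)^{-1/2}$.*

For $L^2$, value shaping is thus already an optimal cheap choice. The constant $2/(1-\gamma)$ from [7] can be lowered to $(1-\gamma^2)^{-1/2}$, and no further. For fixed $1<p<\infty$, Burkholder's square function inequality [4] shows that value shaping also has the optimal order, with a constant depending on $p$. Theorem 1 shows that this fails at $p=1$. Interquartile shaping has the optimal order uniformly over all $p$.

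## 7 Conclusion

We have shown that, under stationary coverage, cheap canonicalization costs a power of the horizon in every $L^p$ norm, and that one nonlinear rule attains the optimal power. Three questions remain. We do not know whether the factor $\sqrt{\log H}$ is needed for general norms. Interquartile shaping does not remove $S'$-redistribution under stochastic dynamics, and the optimal $L^1$ constant for that relation is open. Finally, Theorem 3 concerns the evaluation of $c(R)$, and does not cover estimators of a distance that bypass this step.

## A Linear Canonicalization Proof

Throughout the appendices, $e_t=(s_t,a_t,s_{t+1})$ denotes the $t$-th transition of a trajectory of $\pi$ with $s_0\sim\mu$, and $G=\sum_t\gamma^tR(e_t)$. By stationarity each $e_t$ has law $\mathcal D$, so
$$n(G)\le H\,n(R).\tag{1}$$

*Proof of Theorem 1.* Since $v^\pi(s_0)=\mathbb E[G|s_0]$, eq. (1) gives
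$$n(c_{\rm val}(R))\le\big(1+(1+\gamma)H\big)\,n(R)=2H\,n(R).$$

For the lower bound, fix integers $k\ge2$ and $\ell\ge1$. Free groups are residually finite. Hence there is a finite group $\Gamma$ with generators $g_1,\dots,g_k$ in which no nonempty reduced word of length at most $2\ell+2$ is trivial. Take $\mathcal S=\Gamma$, let action $a$ send $s$ to $sg_a$, and let $\mu$ and $\pi$ be uniform. Then $\mathcal D$ is stationary and uniform on $k|\Gamma|$ transitions. These form an undirected graph of girth greater than $2\ell+2$.

Fix a transition $e=(s,a,s')$, and measure distances in this graph with $e$ deleted. Then $s$ and $s'$ are at distance at least $2\ell+2$. Define
$$\Psi(v)=\tfrac12\big(1-\operatorname{dist}(v,s)/\ell\big)_+-\tfrac12\big(1-\operatorname{dist}(v,s')/\ell\big)_+.$$
We have $|\Psi|\le1/2$, and $\Psi$ changes by at most $1/(2\ell)$ along every edge other than $e$. The reward $R_e=\mathbf 1_e+\operatorname{grad}\Psi$ equals $(1-\gamma)/2$ at $e$. So, on the whole support,
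$$|R_e|\le\eta:=(1-\gamma+1/\ell)/2.$$

Let $c$ be linear with $K_{L^1}(c)<\infty$. If $R$ vanishes on the support, then so does $c(R)$. Thus $c$ induces a matrix $C$ on functions on the support. This matrix is a projection whose kernel consists of the gradients, so $\operatorname{tr}C\ge(k-1)|\Gamma|$. On the other hand,
$$C_{ee}=(C\mathbf 1_e)(e)=(CR_e)(e)\le\eta\sum_{e'}|C_{ee'}|.$$
The $L^1$ operator norm of $C$ is its largest absolute column sum, and hence
$$K_{L^1}(c)\ge\frac1{k|\Gamma|}\sum_{e,e'}|C_{ee'}|\ge\frac{1-1/k}{\eta}.$$
The right side tends to $2H$ as $k,\ell\to\infty$. □

## B Upper Bound Proofs

We first rewrite the interquartile mean, which we denote by $\operatorname{IQM}$. Let $\psi(y)$ be $2y-1/2$ clipped to $[0,1]$. This function is $2$-Lipschitz and satisfies $\psi(1-y)=1-\psi(y)$.

If $V$ is uniform on $(1/4,3/4)$, then $\operatorname{IQM}(X)=\mathbb E F^{-1}(V)$ and $\Pr(F^{-1}(V)>x)=\psi(\Pr(X>x))$. Whenever $\Pr(|X|>\lambda)\le1/4$, we have $|F^{-1}(V)|\le\lambda$, and so
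$$\operatorname{IQM}(X)=-\lambda+\int_{-\lambda}^{\lambda}\psi\big(\Pr(X>x)\big)\,dx\ \in[-\lambda,\lambda].\tag{2}$$

*Proof of Proposition 1.* Adding $\operatorname{grad}\Psi$ to $R$ subtracts $\Psi(s)$ from every return from $s$. Thus $\Phi_{R+\operatorname{grad}\Psi}=\Phi_R-\Psi$, and $c_{\rm IQ}$ is a canonicalization. Quantiles commute with positive scaling, so $c_{\rm IQ}$ does too.

Estimate $\Phi_R(s)$ by the interquartile mean of the empirical distribution of $k$ returns, each truncated after $\ell$ steps. Let $B=H\|R\|_\infty$. Truncation moves every quantile by at most $\gamma^\ell B$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function has uniform error at most $\eta$, except with probability $2e^{-2k\eta^2}$. By eq. (2) with $\lambda=B$, this contributes an error of at most $4\eta B$.

Do this at both ends of the given transition, with $\eta=\varepsilon/(16H)$, $\ell=\lceil H\log(4H/\varepsilon)\rceil$ and $k=\lceil\log(4/\varepsilon)/(2\eta^2)\rceil$. This meets Definition 2 with $2k\ell$ calls. □

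Next, let $\mathcal F_t$ be generated by the trajectory up to $s_t$. Let $M_t$ be the interquartile mean of the conditional law of $G$ given $\mathcal F_t$. The Markov property gives $M_t=\sum_{u<t}\gamma^uR(e_u)+\gamma^t\Phi_R(s_t)$. Therefore
$$d_t:=M_{t+1}-M_t=\gamma^t\,c_{\rm IQ}(R)(e_t).\tag{3}$$
The process $M_t$ need not be a martingale. However, eq. (2) expresses it through the martingales $P_t(x)=\Pr(G>x\mid\mathcal F_t)$. For any $[0,1]$-valued martingale $P_t$ and stopping time $\zeta$, orthogonality of increments gives, on $\{\zeta<\infty\}$,
$$\mathbb E\Big[\sum_{t\ge\zeta}(P_{t+1}-P_t)^2\,\Big|\,\mathcal F_\zeta\Big]\le P_\zeta(1-P_\zeta)\le\tfrac14.\tag{4}$$

### B.1 The $L^1$ Bound

The following estimate is linear in $\mathbb EP_0$, whereas eq. (4) alone would only give its square root.

**Lemma 1.** *Every $[0,1]$-valued martingale satisfies*
$$\mathbb E\Big(\sum_t\big(\psi(P_{t+1})-\psi(P_t)\big)^2\Big)^{1/2}\le\sqrt{12}\,\min\{\mathbb EP_0,\ 1-\mathbb EP_0\}.$$

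*Proof.* Let $\zeta$ be the first time with $P_t>1/4$. Before $\zeta$ we have $\psi(P_t)=0$. On $\{\zeta<\infty\}$, write $y=P_\zeta$. By eq. (4), the sum of squares has conditional expectation, given $\mathcal F_\zeta$, at most
$$(2y-\tfrac12)^2+4y(1-y)=2y+\tfrac14\le12y^2.$$
Jensen's inequality and optional stopping now bound the left side of the lemma by $\sqrt{12}\,\mathbb E[P_\zeta;\zeta<\infty]\le\sqrt{12}\,\mathbb EP_0$. Applying this to $1-P_t$ gives the other bound. □

*Proof of Theorem 2, second claim.* By eq. (2), $d_t=\int\big(\psi(P_{t+1}(x))-\psi(P_t(x))\big)dx$. Minkowski's inequality and Lemma 1 give
$$\mathbb E\Big(\sum_td_t^2\Big)^{1/2}\le\sqrt{12}\int\min\{\Pr(G>x),\Pr(G\le x)\}\,dx\le\sqrt{12}\,\mathbb E|G|.$$
By Jensen's inequality and eq. (3), the left side is at least
$$\Big(\sum_t(\mathbb E|d_t|)^2\Big)^{1/2}=\frac{\|c_{\rm IQ}(R)\|_1}{\sqrt{1-\gamma^2}}.$$
With eq. (1), we obtain $K_{L^1}(c_{\rm IQ})\le\sqrt{12(1+\gamma)H}\le5\sqrt H$. □

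### B.2 General Symmetric Norms

For general norms, we cut the sequence $(d_t)$ into blocks of controlled Euclidean length. Let $q_t$ be the least $\lambda\ge0$ with $\Pr(|G|>\lambda\mid\mathcal F_t)\le1/4$. By eq. (2), $|M_t|\le q_t$.

**Lemma 2.** *Let $0\le\lambda'\le\lambda$ and $I=\{t<h:\lambda'<\max(q_t,q_{t+1})\le\lambda\}$. Then $I$ can be partitioned into blocks, each with $\sum d_t^2\le8\lambda^2$, whose expected number is at most $12\Pr(|G|>\lambda')$.*

*Proof.* We may assume $\lambda>0$, since otherwise $I$ is empty. Let $\zeta$ be the first time with $q_t>\lambda'$, that is, with $\Pr(|G|>\lambda'\mid\mathcal F_t)>1/4$. Doob's maximal inequality gives
$$\Pr(\zeta<\infty)\le4\Pr(|G|>\lambda').\tag{5}$$
The set $I$ is empty if $\zeta=\infty$. Every $t\in I$ satisfies $t\ge\zeta-1$ and $d_t^2\le4\lambda^2$. For $t\in I$, eq. (2) applies to both $M_t$ and $M_{t+1}$ with this $\lambda$, so Cauchy–Schwarz gives
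$$d_t^2\le8\lambda\int_{-\lambda}^\lambda\big(P_{t+1}(x)-P_t(x)\big)^2dx.$$
Use the bound $4\lambda^2$ for $t=\zeta-1$, and use eq. (4) for the terms with $t\ge\zeta$. This yields $\mathbb E\sum_{t\in I}d_t^2\le8\lambda^2\Pr(\zeta<\infty)$.

Now scan $I$ in order, closing a block once its sum of squares reaches $4\lambda^2$. Each block has sum at most $8\lambda^2$. There are at most $\mathbf 1[\zeta<\infty]+\sum_{t\in I}d_t^2/(4\lambda^2)$ blocks. Their expected number is thus at most $3\Pr(\zeta<\infty)$, and eq. (5) finishes the proof. □

*Proof of Theorem 2, first claim.* Let $\lambda_k$ be the least $\lambda\ge0$ with $\Pr(|G|>\lambda)\le2^{-k}$, so that $\lambda_0=0$. For each $k\ge1$, apply Lemma 2 to $(\lambda_{k-1},\lambda_k)$, and call the resulting blocks *level $k$*. There are at most $24\cdot2^{-k}$ of them in expectation. By eq. (5), almost surely $\sup_tq_t\le\lambda_k$ for some $k$. Hence every $t<h$ with $d_t\ne0$ lies in exactly one block.

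Identify each block with the vector in $\mathbb R^h$ that equals $d_t$ on the block and zero elsewhere. A block of level $k$ has length at most $3\lambda_k$. Define a random vector $f$ by
$$\Pr(f\in W)=\tfrac1{48}\,\mathbb E\big[\text{number of blocks in }W\big]\qquad\text{for }W\not\ni0,$$
with the remaining mass at $0$. This is possible because the expected total number of blocks is at most $24$.

For $x\ge0$, let $k_0$ be the least $k$ with $\lambda_k>x$. Then
$$\Pr(|f|_2>3x)\le\tfrac12\sum_{k\ge k_0}2^{-k}=2^{-k_0}<\Pr(|G|>x).$$
If there is no such $k$, the left side is zero. Hence $n(|f|_2)\le3n(G)\le3H\,n(R)$.

The variable $f_T$ has the law of $d_T$ times an independent Bernoulli$(1/48)$ variable. Averaging over the latter gives $n(d_T)\le48\,n(f_T)$. Finally, $e_T\sim\mathcal D$ and $\gamma^T\ge1/4$, so eq. (3) gives
$$n(c_{\rm IQ}(R))\le4\,n(d_T)\le192\,\frac{\kappa(n)}h\,n(|f|_2)\le864\,\kappa(n)\,n(R).\qquad\square$$

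## C Lower Bound Proofs

The next lemma turns any advantageous way of postponing rewards into a query lower bound. In it, $a_tw_t$ is the reward earned at time $t$, and $r_t$ is the amount paid at time $t$.

**Lemma 3.** *Let $w=(w_0,\dots,w_{L-1})$ be a nonnegative random vector with finitely many values and $w_{L-1}=0$. Let $a_0,\dots,a_{L-1}$ be uniform signs and let $U$ be uniform on $\{0,\dots,L-1\}$, all independent of each other and of $w$. Suppose that functions $r_t=r_t(w,a_0,\dots,a_t)$ always satisfy*
$$\sum_{t<L}\gamma^tr_t=\sum_{t<L}\gamma^ta_tw_t.\tag{6}$$
*If $K_n(c)\cdot n(r_U)<n(w_U)$, then $Q_c(N,\varepsilon)=\Omega(N)$ for some $\varepsilon>0$.*

*Proof.* Let $\nu$ be the law of $w$, and let $\nu_{\min}$ be its least positive mass.

**The environments.** Fix $m\ge1$. The states are tuples $(w,t,i,x)$ with $w\in\operatorname{supp}\nu$, layer $0\le t<L$, index $i\in[m]$ and record $x\in\{\pm1\}^t$. The actions are $\pm1$, and $\pi$ is uniform.

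For each $t\le L-2$, draw a permutation $\sigma_t$ of $[m]$ and signs $z_{t,1},\dots,z_{t,m}$, all uniformly and independently. Action $a$ has the effect
$$(w,t,i,x)\longmapsto\big(w,\ t+1,\ \sigma_t(i),\ z_{t,i}\cdot(x,a)\big).$$
Both actions lead from $(w,L-1,i,x)$ to $(w,0,i,\emptyset)$. We call one pass through the layers an *episode*.

Each state outside layer $0$ has exactly one incoming transition, so it determines the earlier actions of its episode. The distribution $\mu(w,t,i,x)=\nu(w)/(Lm2^t)$ is stationary. Let the reward for action $a$ at $(w,t,i,x)$ be $R=aw_t$, and put $B=\|R\|_\infty$. Neither $\mu$ nor $R$ depends on the permutations or signs. The number of states is a fixed multiple of $m$.

**A small equivalent reward.** At a state in layer $t$ with earlier actions $a_0,\dots,a_{t-1}$, set
$$\Psi=\gamma^{-t}\sum_{u<t}\gamma^u(a_uw_u-r_u).$$
Then $R-\operatorname{grad}\Psi$ equals $r_t$ on transitions leaving layer $t$. For $t=L-1$ this uses eq. (6). Under $\mathcal D$, this reward has the law of $r_U$. So in every one of our environments,
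$$n(c(R))=n\big(c(R-\operatorname{grad}\Psi)\big)\le K_n(c)\,n(r_U).\tag{7}$$

**Flipping one sign.** Suppose an evaluator achieves accuracy $\varepsilon$ with $q$ calls. Fix a value $w$ and a layer $u\le L-2$. Draw a random environment $E$ and an independent uniform index $i$, and put $i^-=\sigma_u^{-1}(i)$. Let $E'$ be $E$ with the sign $z_{u,i^-}$ flipped. Then $(E',i)$ has the same law as $(E,i)$. Write $R+\operatorname{grad}\Phi$ and $R+\operatorname{grad}\Phi'$ for the canonical rewards in $E$ and $E'$.

Let $\mathcal T$ be the set of transitions that can be taken from the states $(w,u+1,i,\cdot)$ until the end of the episode. It has at most $2^{L+1}$ elements. It is determined by $i$ and the random choices in layers after $u$. In particular, it is the same in $E$ and $E'$, and it is independent of $\sigma_u$.

Run the evaluator on every element of $\mathcal T$, in both environments, with the same random coins. Condition on everything except $\sigma_u$. The runs in $E$ then make at most $2^{L+1}q$ adaptive queries to a uniform permutation. They query its preimage of $i$ with probability at most $2^{L+1}q/m$. If they do not, the outputs in $E$ and $E'$ coincide.

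Given $E$, each transition lies in $\mathcal T$ with probability at most $1/m$, and has $\mathcal D$-mass at least $\nu_{\min}/(Lm2^L)$. The expected number of outputs on $\mathcal T$ with error above $\varepsilon B$ is therefore at most $L2^L\varepsilon/\nu_{\min}$. The same holds in $E'$. Hence, except with probability
$$\delta=2^{L+1}\big(q/m+L\varepsilon/\nu_{\min}\big),$$
the two canonical rewards differ by at most $2\varepsilon B$ on all of $\mathcal T$. Call this the *good event*.

**The reward stays in its layer.** Consider the expected discounted sum of $R+\operatorname{grad}\Phi$ from $(w,u+1,i,y)$ to the end of the episode. Since $R$ has mean zero at every state, this sum equals
$$\gamma^{L-u-1}\Phi(s_{\rm end})-\Phi(w,u+1,i,y).$$
Here $s_{\rm end}$ is the first state of the next episode, which depends on neither $y$ nor the actions.

Let $y_u$ be the last coordinate of $y\in\{\pm1\}^{u+1}$, and define
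$$\alpha=\operatorname{avg}_y\ y_u\,\Phi(w,u+1,i,y).$$
Define $\alpha'$ in the same way from $\Phi'$. Multiplying the preceding sum by $y_u$ and averaging over $y$ gives $-\alpha$. On the good event, we therefore have $|\alpha-\alpha'|\le2L\varepsilon B$.

Now average $a\cdot c(R)$ over the transitions leaving the states $(w,u,i^-,\cdot)$. Let $z$ be the value of $z_{u,i^-}$ in $E$. In $E$ we have $a=zy_u$, so the average is $w_u+\gamma z\alpha$. In $E'$ it is $w_u-\gamma z\alpha'$. On the good event, these sum to at least $2w_u-2L\varepsilon B$. The corresponding averages of $|c(R)|$ are at least as large, and they are nonnegative off the good event.

Let $g(w,u)$ be the mean of $|c(R)|$ over transitions leaving the states $(w,u,\cdot,\cdot)$, averaged also over the environment. The index $i^-$ is uniform given $E$, and $(E,i)$ and $(E',i)$ have the same law. Taking expectations thus gives
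$$g(w,u)\ge w_u-(\delta+L\varepsilon)B.\tag{8}$$
This also holds for $u=L-1$, since $w_{L-1}=0$.

**Conclusion.** The variable $g(w,U)$ is an average over environments of conditional expectations of $|c(R)|$. So eq. (7) implies $n(g(w,U))\le K_n(c)\,n(r_U)$. Together with eq. (8), this gives
$$(\delta+L\varepsilon)\,B\,n(1)\ge n(w_U)-K_n(c)\,n(r_U).$$
The right side is positive and independent of $m$. For a sufficiently small fixed $\varepsilon$, the definition of $\delta$ now forces $q=\Omega(m)$. Taking the largest $m$ that gives at most $N$ states proves the lemma. □

*Proof of Theorem 3.* Suppose $K_n(c)<\kappa^\pm(n)/32$. Choose $f$ with
$$h\cdot n(f_T)>32\,K_n(c)\cdot n\Big(\sum_ta_tf_t\Big).$$
We may take $f$ nonnegative, by replacing its coordinates with their absolute values. We may take it finitely valued by rounding, since $n(X)\le n(1)\|X\|_\infty$.

Let $L=2h$. For $t<h$, set $w_t=\gamma^{-t}f_t$ and $r_t=0$. For $t\ge h$, set $w_t=0$ and
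$$r_t=\frac{\sum_{u<h}a_uf_u}{\sum_{u=h}^{2h-1}\gamma^u}.$$
Then eq. (6) holds. The denominator is at least $h/16$, so $n(r_U)\le(16/h)\,n(\sum_ta_tf_t)$. Also, $w_U$ stochastically dominates $f_T$ times an independent Bernoulli$(1/2)$ variable, so $n(w_U)\ge n(f_T)/2$. Lemma 3 applies.

For $L^2$, take $w=(1,0,\dots,0)$ and $r_t=a_0\gamma^t/Z$, where $Z=\sum_{t<L}\gamma^{2t}$. Again eq. (6) holds, and $\|w_U\|_2/\|r_U\|_2=\sqrt Z$. This tends to $(1-\gamma^2)^{-1/2}$, so Lemma 3 applies for large $L$. □

## D Concrete constants

It remains to compare the constants in Theorems 2 and 3.

**Lemma 4.** *For $1\le p\le\infty$, we have $\kappa(L^p)\le h^{\max\{1/2,\,1-1/p\}}\le\kappa^\pm(L^p)$.*

*Proof.* The $L^p$ norm of $f_T$ is $h^{-1/p}$ times that of $|f|_p$. Since $|f|_p\le h^{(1/p-1/2)_+}|f|_2$, the first inequality follows. For the second, take $f=(1,0,\dots,0)$ if $p\ge2$. If $p\le2$, take $f=(1,\dots,1)$ and use $\|\sum_ta_t\|_p\le\sqrt h$. □

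**Lemma 5.** *Every symmetric norm satisfies $\kappa(n)\le4\sqrt{\log h}\cdot\kappa^\pm(n)$.*

*Proof.* Since $|f_T|\le|f|_2$, we have $\kappa(n)\le h$. This settles the case $\kappa^\pm(n)\ge h/2$.

Otherwise, taking $f=(X,0,\dots,0)$ shows that multiplying any bounded $X$ by an independent Bernoulli$(1/h)$ variable at least halves its norm. Let $V$ be independent and uniform on $[0,1]$. Iterating gives
$$n\big(X\,\mathbf 1[V<h^{-i}]\big)\le2^{-i}\,n(X).$$
By Hoeffding's inequality, conditionally on $f$, the variable $|\sum_ta_tf_t|$ exceeds $2i\sqrt{\log h}\,|f|_2$ with probability at most $h^{-i}$, for each integer $i\ge0$. It never exceeds $\sqrt h\,|f|_2$. So it is stochastically dominated by
$$2\sqrt{\log h}\ |f|_2\sum_{i=0}^{h}\mathbf 1[V<h^{-i}].$$
The triangle inequality gives $n(\sum_ta_tf_t)\le4\sqrt{\log h}\cdot n(|f|_2)$ for every $f$, which implies the claim. □

**Lemma 6.** *Value shaping is cheap, and $K_{L^2}(c_{\rm val})\le(1-\gamma^2)^{-1/2}$.*

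*Proof.* Averaging truncated rollouts and applying Hoeffding's inequality gives a cost independent of $N$.

We have $c_{\rm val}(R)+v^\pi(s)=R+\gamma v^\pi(s')$. By the Bellman equation, the two terms on the left are orthogonal. By stationarity, $v^\pi(s)$ and $v^\pi(s')$ have the same $L^2$ norm, say $b$. Hence
$$\|c_{\rm val}(R)\|_2^2\le(\|R\|_2+\gamma b)^2-b^2\le\frac{\|R\|_2^2}{1-\gamma^2},$$
where the last step maximizes over $b$. □

*Proof of Corollary 1.* Proposition 1 and Theorems 2 and 3 give
$$\kappa^\pm(n)/32\le K_n^*\le K_n(c_{\rm IQ})\le864\,\kappa(n).$$
Claim 1 follows from Lemma 4, and claim 2 from Lemma 5. Claim 3 follows from Lemma 6 and the second part of Theorem 3. □
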